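\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rk}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Dim}{Dim}

\title{\textbf{Which Models of a Controlled Markov Chain Admit Assumption-Free Risk Bounds?\\ The Finite-State, Fully Connected Case}}
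\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dyadic histograms estimate the transition density of a controlled Markov chain with an oracle bound, in empirical Hellinger loss, that holds however the controls are chosen. We determine which other models allow a bound of this kind. The state space is finite, the control space is arbitrary, the transition probabilities in the model are bounded away from zero, and the estimator is not told the control rule. As in the histogram bound, the bias $b$ is the expected squared distance from the truth to the model along the observed path. We prove that the worst-case risk can be made to vanish with $b$ and $1/n$ if and only if a new parameter, the \emph{dispute dimension}, is finite at every scale. This condition is strictly weaker than online learnability, and finite VC dimension does not imply it. For models with finitely many transition laws there are exactly three possibilities: up to logarithms, the minimax risk is at most of order $b+1/n$, of order $\sqrt{b+1/n}$, or of order one. Some consequences hold for the usual minimax risk, in which the truth belongs to the model. A single cut between two known laws, at an unknown place on a known control axis, has rate $n^{-1/2}$ up to a logarithm, although maximum likelihood is inconsistent. If the cut may lie on either of two axes, no estimator is uniformly consistent.
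\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In a \textbf{controlled Markov chain (CMC)} $\{(X_i,a_i)\}$, the next state $X_{i+1}$ is drawn from a law $s(X_i,a_i,\cdot)$, while the control $a_i$ may depend on everything that has happened so far. Logs from adaptive trials and from reinforcement learning have this form. The rule that produced the controls is often unknown, so one wants guarantees for estimating $s$ that hold for every rule.

Banerjee, Rao and Honnappa \cite{BRH}, building on \cite{Baraud,Sart}, gave such a guarantee. In the empirical Hellinger loss $\Hc^2$, their estimator satisfies
\begin{equation}\label{eq:source}
\E\,\Hc^2(s,\hat s)\le C\inf_m\Big\{\E\,\Hc^2(s,V_m)+\frac{|m|\log n}{n}\Big\}
\end{equation}
for every CMC, where $V_m$ consists of the piecewise constant functions on a dyadic partition $m$. Bhattacharyya, Chakrabarty and Banerjee \cite{BCB} extended this to weighted countable models. It is suggested in \cite{BRH} that partitions be combined with learned representations. This raises a basic question: \emph{which models can take the place of $V_m$?} The question remains even if we ask only that the risk tend to zero with the bias and with $1/n$.

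With independent covariates, rates for conditional density estimation are governed by empirical entropy \cite{BFR}. With adaptive covariates, sequential complexities such as the Littlestone dimension govern uniform martingale laws \cite{RST,ALLN} and online prediction \cite{Littlestone,JPR}. They give sufficient conditions for estimation at the observed points. Lower bounds are known for particular models, such as linear and kernel regression \cite{Lattimore}. Foster, Han, Qian and Rakhlin \cite{FHQR} take an in-sample estimator for adaptive covariates as a primitive for decision making, and recall that one exists for finite classes. We know of no earlier necessary and sufficient condition for a given model to have one.

An example shows the difficulty. Let the controls lie in $[0,1]^2$. Suppose the next state has law $p$ on one side of an axis-parallel line and law $q$ on the other. The controller can run a genuine bisection for the line on one coordinate. On the other coordinate it can run a fake bisection, driven by the observed states. If this is done properly, the trajectory has the same law whichever coordinate is the genuine one. The data then have two equally good explanations that differ at a fixed fraction of the observed points. We show that persistent disputes of this kind are the only obstruction.

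\paragraph{Technical Contributions:}
We consider finite state spaces, arbitrary control spaces, and arbitrary models whose transition probabilities are bounded below. Our main result, Theorem \ref{thm:char}, states that such a model admits an assumption-free risk bound if and only if its dispute dimension (Definition \ref{def:dim}) is finite at every scale. For models with finitely many transition laws, Theorem \ref{thm:tri} sorts all models into three classes. Those of finite Littlestone dimension satisfy a bound of the form \eqref{eq:source}. In a second class the best possible bound is, up to a logarithm, the square root of that. In the third class there is no bound at all. The proofs must answer two questions.

\begin{enumerate}
\item \textbf{Question of overfitting:} In the second class uniform martingale laws fail, and the controls can make a wrong candidate fit the data better than the truth (Remark \ref{rem:mle}). We therefore do not compare candidates by their fit. Each candidate is checked against its own forecasts by polynomially many fair bets. We construct the bets so that any two candidates that pass are close on \emph{every} trajectory.
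\item \textbf{Question of a fixed transition function:} A dispute is built step by step, so its transition laws depend on the past noise. A lower bound for CMCs needs a function $s$ fixed in advance. We show that a deep dispute can be thinned until this is possible, without enlarging the model or the control space.
\end{enumerate}

The bias in our theorems is the one in \eqref{eq:source}: the best approximation is chosen along the observed path, inside the expectation. The necessity half of Theorem \ref{thm:char} and the third case of Theorem \ref{thm:tri} use this. The upper bounds, the $n^{-1/2}$ lower bound, and the lower bounds in Section \ref{sec:app} also hold for the usual minimax risk over $s$ in the model.

Several ingredients are borrowed. Coherent pairs of forecasts were studied by Dawid, DeGroot and Mortera \cite{DDM}. Their duality with bets (Proposition \ref{prop:dual}) is a form of the no-trade characterization in \cite{ABST}, which descends from Aumann's agreement theorem \cite{Aumann}. Checking forecasts along predictably chosen times goes back to Dawid \cite{Dawid}. Encoding a rule by the times at which a rank drops is due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}. Ranks with more than two branches appear in list learning \cite{MSTY} and in model theory \cite{GH}.

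\subsection{Notation}

The state space $\chi$ has $d$ elements, $2\le d<\infty$, and the control space $\Ibb$ is any nonempty set. Put $\Zc=\chi\times\Ibb$ and $Z_i=(X_i,a_i)$. Let $\Delta$ be the set of probability vectors on $\chi$. Fix $\eps_0\in(0,1/d]$ and let $K=\{p\in\Delta:\min_y p(y)\ge\eps_0\}$. We write $\|\cdot\|$ for the Euclidean norm and $h^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. Then $h\le1$ is a metric, $h^2$ is convex, and
\begin{equation}\label{eq:norms}
\tfrac18\|p-q\|^2\le h^2(p,q)\quad(p,q\in\Delta),\qquad h^2(p,q)\le\tfrac1{2\eps_0}\|p-q\|^2\quad(p\in\Delta,\ q\in K).
\end{equation}

A transition function is a map $s:\Zc\to\Delta$, with entries $s(z,y)$. A CMC with transition function $s$ is a process $(Z_i)$ adapted to a filtration $(\Fc_i)$ such that $\Prob(X_{i+1}=y\mid\Fc_i)=s(Z_i,y)$. An estimator maps the sample $(Z_0,\dots,Z_{n-1},X_n)$ to a transition function. We assume $n\ge3$.

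We take the underlying probability space to be finite, so no measurability conditions are needed. Since $\chi$ is finite, this covers every deterministic history-dependent control rule and every finite randomization of such rules. The proofs of the upper bounds remain valid on any probability space on which the variables involved are measurable.

A \textbf{model} is a nonempty set $\Sc$ of maps $\Zc\to K$. Its members are fully connected in the sense of \cite{BRH}; the true $s$ need not be. The values $f(z)$, for $f\in\Sc$ and $z\in\Zc$, are the \textbf{regimes} of $\Sc$. Positive constants $c,C$ may depend on $\Sc$, $d$, $\eps_0$ and the scale parameters $\eps,\eta$ introduced below. They never depend on $n$ or on the CMC.

\section{Risk Bounds for Models of Finite Dispute Dimension}\label{sec:upper}

\paragraph{Definitions.}
The \textbf{empirical Hellinger loss} and the distance to the model are
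\[
\Hc^2(f,g)=\frac1n\sum_{i=0}^{n-1}h^2\big(f(Z_i),g(Z_i)\big),\qquad \Hc^2(s,\Sc)=\inf_{f\in\Sc}\Hc^2(s,f).
\]

\begin{definition}\label{def:bound}
The model $\Sc$ admits an \textbf{assumption-free risk bound} if there are estimators $\hat s_n$, numbers $r_n\downarrow0$, and a nondecreasing function $\omega$ with $\lim_{t\downarrow0}\omega(t)=0$, such that
\[
\E\,\Hc^2(s,\hat s_n)\le\omega\big(\E\,\Hc^2(s,\Sc)+r_n\big)\qquad\text{for every $n$ and every CMC.}
\]
\end{definition}

The bound \eqref{eq:source} has a linear $\omega$. To describe the obstruction, we begin with a single transition.

\begin{definition}
A random element $(P,Q,Y)$ of $K\times K\times\chi$ is a \textbf{coherent triple} if
\[
\Prob(Y=y\mid P)=P(y)\quad\text{and}\quad\Prob(Y=y\mid Q)=Q(y)\qquad\text{for all }y.
\]
The law $\nu$ of $(P,Q)$, which may be any Borel law, is then called coherent. Its \textbf{disagreement} is $\dis(\nu)=\E\,h^2(P,Q)$.
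\end{definition}

Thus $P$ and $Q$ are two forecasts of $Y$, and either one could be the law from which $Y$ was drawn. The following facts are proved in Section \ref{prf:coh}.

\begin{lemma}\label{lem:coh}
Let $(P,Q,Y)$ be a coherent triple.
\begin{enumerate}
\item $\E P=\E Q$. If $P$ and $Q$ generate the same $\sigma$-field, then $P=Q$ almost surely.
\item (Coarsening.) Partition $K$ into finitely many Borel cells of $h$-diameter at most $\tau$. Let $\bar P$ be the conditional mean of $P$ given its cell, and define $\bar Q$ likewise. Then $(\bar P,\bar Q,Y)$ is coherent, $h(P,\bar P)\le\tau$ and $h(Q,\bar Q)\le\tau$ almost surely, and $\sqrt{\dis}$ changes by at most $2\tau$.
\end{enumerate}
\end{lemma}

\begin{definition}[Dispute dimension]\label{def:dim}
Fix a scale $\eps\ge0$, a tolerance $\eta\ge0$ and a state $x_\star$. A \textbf{move} assigns to each state $x$ a control $a_x$ and a finitely supported coherent law $\nu_x$, with $\dis(\nu_{x_\star})>\eps$. The \textbf{children} of a set $V\subseteq\Sc^2$ under this move are the sets
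\[
\big\{(f,g)\in V:\ h(f(x,a_x),p)\le\eta,\ h(g(x,a_x),q)\le\eta\big\},\qquad x\in\chi,\quad (p,q)\in\operatorname{supp}\nu_x.
\]
The empty set has rank $-1$, and every other set has rank at least $0$. For $r\ge0$, a set has rank at least $r+1$ if, under some move, all its children have rank at least $r$. Write $\rk_{x_\star}(V)\le\infty$ for the rank. The \textbf{dispute dimension} is
\[
\Dim_{\eps,\eta}(\Sc)=\max_{x_\star\in\chi}\rk_{x_\star}(\Sc^2).
\]
\end{definition}

In words, the dimension is the number of steps for which two forecasters can remain coherent, disagree whenever the chain is at $x_\star$, and each stay within $\eta$ of some member of the model. The rank is nondecreasing in $V$ and in $\eta$. With two regimes the definition is purely combinatorial (Proposition \ref{prop:fork}).

The estimator is built from the objects dual to coherent laws. A \textbf{bet} is a function $\phi:\Delta\times\chi\to\mathbb R$, Lipschitz in its first argument, with $\sum_yp(y)\phi(p,y)=0$ for every $p\in\Delta$. For a compact $\Lambda\subseteq K^2$, let $\kappa(\Lambda)$ be the supremum of $\dis(\nu)$ over coherent laws carried by $\Lambda$. If there is no such law, $\kappa(\Lambda)=-\infty$.

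\begin{proposition}\label{prop:dual}
For every real $t>\kappa(\Lambda)$ there are bets $\phi,\psi$ such that
\[
h^2(p,q)\le t+\phi(p,y)+\psi(q,y)\qquad\text{for all }(p,q)\in\Lambda,\ y\in\chi.
\]
If $\Lambda$ is finite, this holds for every real $t\ge\kappa(\Lambda)$.
\end{proposition}

The proof is in Section \ref{prf:dual}. For the rest of this section assume that $R:=\Dim_{\eps,\eta}(\Sc)$ is finite, where
\begin{equation}\label{eq:cases}
\text{either }\eps,\eta>0,\qquad\text{or }\eps=\eta=0\text{ and $\Sc$ has finitely many regimes.}
\end{equation}
Partition the set of regimes into $m<\infty$ cells of $h$-diameter at most $\eta/2$. For cells $A,B$ put
\[
V(z,A,B)=\{(f,g)\in V:f(z)\in A,\ g(z)\in B\},\qquad\rho(V)=\sum_{x_\star\in\chi}\rk_{x_\star}(V).
\]
For nonempty $V$ we have $0\le\rho(V)\le dR$. Call $(A,B)$ \textbf{expected} at $(V,z)$ if $\rho(V(z,A,B))=\rho(V)$. The next proposition, proved in Section \ref{prf:local}, supplies bets that pay for all disagreement at expected pairs.

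\begin{proposition}\label{prop:local}
There is a constant $L<\infty$ with the following property. For every nonempty $V\subseteq\Sc^2$ there are a function $k_V:\chi\to\mathbb R$ of oscillation at most $1/\eps_0$, and bets $\phi_{V,z},\psi_{V,z}$ for $z\in\Zc$, bounded by $L$ and $L$-Lipschitz with respect to $h$, such that
\begin{equation}\label{eq:local}
h^2(p,q)\le2\eps+\phi_{V,z}(p,y)+\psi_{V,z}(q,y)+k_V(x)-k_V(y)
\end{equation}
whenever $z=(x,a)$, $y\in\chi$, and $(p,q)$ lies in a pair of cells that is expected at $(V,z)$.
\end{proposition}

We take both bets to be zero when $V$ is empty. A \textbf{record} $e$ is a set of at most $dR$ times $j\in\{0,\dots,n-1\}$, each marked with a pair of cells $(A_j,B_j)$. There are at most $N=(1+nm^2)^{dR}$ records. Each record defines the sets
\[
V_i^e=\{(f,g)\in\Sc^2:\ f(Z_j)\in A_j\text{ and }g(Z_j)\in B_j\text{ for all marked }j<i\},
\]
which depend only on $Z_0,\dots,Z_{i-1}$. The \textbf{contrast} of a transition function $f$ is
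\begin{equation}\label{eq:contrast}
\gamma(f)=\max_e\ \max_{\theta\in\{\phi,\psi\}}\ \Big|\frac1n\sum_{i=0}^{n-1}\theta_{V_i^e,Z_i}\big(f(Z_i),X_{i+1}\big)\Big|.
\end{equation}
We select any $\hat s\in\Sc$ with $\gamma(\hat s)\le\inf_{f\in\Sc}\gamma(f)+1/n$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:cases} and $\Dim_{\eps,\eta}(\Sc)<\infty$. Then for every CMC,
\[
\E\,\Hc^2(s,\hat s)\le4\eps+C\sqrt{\E\,\Hc^2(s,\Sc)+\frac{\log n}{n}}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
\textbf{Step I: two candidates with small contrast are close.}
Fix a trajectory and $f,g\in\Sc$. Build a record $e$ forward in time. Mark time $i$, with the cells of $f(Z_i)$ and $g(Z_i)$, exactly when this pair of cells is not expected at $(V_i^e,Z_i)$. The pair $(f,g)$ belongs to every $V_i^e$, so $\rho(V_i^e)\ge0$. Each mark lowers $\rho$ by at least one. Hence there are at most $dR$ marks, and $e$ is a record.

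At an unmarked time, \eqref{eq:local} holds with $V=V_i^e$, $z=Z_i$, $y=X_{i+1}$ and $(p,q)=(f(Z_i),g(Z_i))$. The unmarked times form at most $dR+1$ intervals. On each interval $V_i^e$ is constant, so the terms $k_V(X_i)-k_V(X_{i+1})$ sum to at most $1/\eps_0$. At a marked time we use $h^2\le1+2L+\phi+\psi$. Summing over $i$ gives
\begin{equation}\label{eq:close}
\Hc^2(f,g)\le2\eps+\gamma(f)+\gamma(g)+\frac{C_0}{n},\qquad C_0=dR(1+2L)+\frac{dR+1}{\eps_0}.
\end{equation}

\textbf{Step II: the truth has small contrast.}
Fix $e$ and $\theta$. The bet $\theta_{V_i^e,Z_i}$ is determined by $\Fc_i$, and $X_{i+1}$ has conditional law $s(Z_i)$. So for $f=s$ the summands in \eqref{eq:contrast} are martingale differences bounded by $L$. The Azuma--Hoeffding bound for the expected maximum of $4N$ signed sums gives
\begin{equation}\label{eq:truth}
\E\,\gamma(s)\le L\sqrt{2\log(4N)/n}\le C\sqrt{\log n/n}.
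\end{equation}
By the Lipschitz property and the Cauchy--Schwarz inequality, on every trajectory
\begin{equation}\label{eq:lip}
\gamma(f)\le\gamma(s)+L\,\Hc(s,f)\qquad\text{for all }f\in\Sc.
\end{equation}

\textbf{Step III: conclusion.}
For every $f\in\Sc$, the bounds \eqref{eq:close} and \eqref{eq:lip} and the choice of $\hat s$ give
\[
\Hc^2(s,\hat s)\le2\Hc^2(s,f)+2\Hc^2(f,\hat s)\le4\eps+(2+4L)\Hc(s,f)+4\gamma(s)+\frac{2C_0+2}{n}.
\]
Take the infimum over $f$ on each trajectory and then take expectations. Jensen's inequality and \eqref{eq:truth} finish the proof.
\end{proof}

\section{The Lower Bound and the Characterization}\label{sec:lower}

We use two minimax risks:
\[
\Rk_n(\Sc,b)=\inf_{\hat s}\ \sup_{\E\Hc^2(s,\Sc)\le b}\E\,\Hc^2(s,\hat s),\qquad\Rk_n^\circ(\Sc)=\inf_{\hat s}\ \sup_{s\in\Sc}\ \E\,\Hc^2(s,\hat s).
\]
Each supremum is over all CMCs that satisfy the stated condition, so it includes the control rule and the initial law. Clearly $\Rk_n^\circ(\Sc)\le\Rk_n(\Sc,0)$.

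\subsection{General Models}

\begin{theorem}\label{thm:lower}
Let $\eps>0$ and $0\le\eta\le\sqrt\eps/6$. If $\eta=0$, assume that $\Sc$ has finitely many regimes. If $\Dim_{\eps,\eta}(\Sc)=\infty$, then for every $n$
\[
\Rk_n(\Sc,4\eta^2)\ge\eps_0\eps/9.
\]
\end{theorem}

The proof is in Section \ref{prf:lower}. Together with Theorem \ref{thm:upper}, it gives our main result.

\begin{theorem}\label{thm:char}
Let $\chi$ be finite and let $\Sc$ be any nonempty set of maps $\chi\times\Ibb\to K$. Then $\Sc$ admits an assumption-free risk bound if and only if for every $\eps>0$ there is an $\eta>0$ with $\Dim_{\eps,\eta}(\Sc)<\infty$. In that case the estimators can be chosen in $\Sc$.
\end{theorem}

\begin{proof}
Suppose the condition fails at some $\eps>0$, and that a bound as in Definition \ref{def:bound} holds. Theorem \ref{thm:lower} gives $\eps_0\eps/9\le\omega(4\eta^2+r_n)$ for all small $\eta>0$ and all $n$. This is impossible.

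Conversely, suppose the condition holds. For $j\ge1$ let $\gamma_j$ be the contrast \eqref{eq:contrast} for $\eps=1/j$ and a suitable $\eta$. Choose $C_j\ge1$ at least as large as both the corresponding $L$ and the constant $C$ in \eqref{eq:truth}. Put $\gamma=\sum_j2^{-j}\gamma_j/C_j$. Then
\[
\gamma_j\le2^jC_j\gamma,\qquad\E\,\gamma(s)\le\sqrt{\log n/n},\qquad\gamma(f)\le\gamma(s)+\Hc(s,f).
\]
Let $\hat s_n$ minimize $\gamma$ over $\Sc$ up to $1/n$. Apply \eqref{eq:close} to $\gamma_j$ and repeat Step III. This gives constants $C_j'$ such that, for all $j$ at once,
\[
\E\,\Hc^2(s,\hat s_n)\le4/j+C_j'\sqrt{\E\,\Hc^2(s,\Sc)+\log n/n}.
\]
Take $r_n=\log n/n$ and $\omega(t)=\inf_j(4/j+C_j'\sqrt t)$.
\end{proof}

\subsection{Models With Finitely Many Regimes}

A model with finitely many regimes is a family of labelled partitions of $\chi\times\Ibb$. For such models we can also determine the rates.

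The Littlestone dimension of a family of subsets of $\Ibb$ is the largest depth of a complete binary tree of membership queries in which every root-to-leaf sequence of answers is realized by a set in the family. Call $\Sc$ a \textbf{Littlestone model} if, for every state $x$ and regime $p$, the family $\{\{a:f(x,a)=p\}:f\in\Sc\}$ has finite Littlestone dimension.

\begin{theorem}\label{thm:tri}
Let $\Sc$ have finitely many regimes. Exactly one of the following cases holds. The bounds are valid for all $b\in[0,1]$ and all $n\ge64\eps_0^{-5}$.
\begin{enumerate}
\item $\Sc$ is a Littlestone model. Then $\Rk_n(\Sc,b)\le C(b+\log n/n)$.
\item $\Sc$ is not a Littlestone model and $\Dim_{0,0}(\Sc)<\infty$. Then $\Rk_n^\circ(\Sc)\ge c/\sqrt n$, and
\[
c\sqrt{b+\frac1n}\le\Rk_n(\Sc,b)\le C\sqrt{b+\frac{\log n}n}.
\]
\item $\Dim_{0,0}(\Sc)=\infty$. Then $\Rk_n(\Sc,0)\ge c$.
\end{enumerate}
The estimators that attain the upper bounds do not depend on $b$.
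\end{theorem}

The proof is in Section \ref{prf:tri}. In particular, among these models, a bound that is linear in the bias and has a vanishing remainder exists exactly for the Littlestone models.

\section{Applications}\label{sec:app}

We now evaluate the criterion for several families of models. The proofs are in Sections \ref{prf:fork} and \ref{prf:app}.

\subsection{Models With Two Regimes}

Let the regimes be $p_0\ne p_1$, and write $uv$ for the pair $(p_u,p_v)$. Call the sets $\{01,10,00\}$ and $\{01,10,11\}$ \textbf{forks}.

\begin{proposition}\label{prop:fork}
A subset of $\{00,01,10,11\}$ carries a coherent law if and only if it contains $00$ or $11$. It carries a coherent law with positive disagreement if and only if it contains a fork.
\end{proposition}

So, in computing $\Dim_{0,0}$, a move consists of a control and a fork at $x_\star$, and of a control and one of the pairs $00$, $11$ at each other state. The case of Theorem \ref{thm:tri} therefore depends only on the family of partitions. It does not depend on the two laws in $K$.

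\subsection{Bounded Variation in a Scalar Control}

Let $\Ibb=[0,1]$, let $G\subseteq K$ be nonempty and compact, and let $1\le M<\infty$. Let $\Sc(G,M)$ consist of all $f:\Zc\to G$ such that, for each $x$, the map $a\mapsto f(x,a)$ has total variation at most $M$ in the metric $h$. For finite $G$ these are step functions with a bounded number of jumps at free locations.

\begin{corollary}\label{cor:bv}
The model $\Sc(G,M)$ admits an assumption-free risk bound if and only if no three distinct points of $G$ are collinear. If three are collinear, then $\Rk_n^\circ(\Sc(G,M))\ge c$ for all $n$. If no three are collinear and $2\le|G|<\infty$, the model is in case 2 of Theorem \ref{thm:tri}.
\end{corollary}

For a two-state chain any three laws are collinear. Step functions with free jump locations can then be estimated when they have two known levels, but not when they have three.

\subsection{Selecting a Control Coordinate}

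Let $\Ibb=[0,1]^2$ and fix $p\ne q$ in $K$. For $j=1,2$, let $\Sc^{(j)}$ consist of the transition functions that equal $p$ when $a^{(j)}\le\theta$ and $q$ otherwise, for some $\theta\in[0,1]$.

\begin{corollary}\label{cor:stumps}
Each $\Sc^{(j)}$ is in case 2 of Theorem \ref{thm:tri}, so $c/\sqrt n\le\Rk_n^\circ(\Sc^{(j)})\le C\sqrt{\log n/n}$ for large $n$. However, $\Rk_n^\circ(\Sc^{(1)}\cup\Sc^{(2)})\ge c$ for all $n$.
\end{corollary}

The union has finite VC dimension, so finite VC dimension is not sufficient. The models $\Sc^{(j)}$ are not Littlestone models, so online learnability is not necessary.

\begin{remark}\label{rem:mle}
Maximum likelihood is not uniformly consistent on $\Sc^{(1)}$. Let $s\equiv p$. Let the controller bisect for $\theta$ as though the regime at time $i$ had been $q$ exactly when $q(X_{i+1})>p(X_{i+1})$. Some threshold then maximizes every factor of the likelihood. Hence every maximizer takes the value $q$ at all those times, and its risk is at least $\eps_0h^2(p,q)$.
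\end{remark}

Corollary \ref{cor:stumps} shows that selection between two estimable models can be impossible. The next corollary shows that such a failure is always caused by a pair of models.

\begin{corollary}\label{cor:pairs}
A finite union $\Sc_1\cup\dots\cup\Sc_k$ of models admits an assumption-free risk bound if and only if every $\Sc_i\cup\Sc_j$ does.
\end{corollary}

\section{Conclusions}

For finite state spaces and fully connected models, the dispute dimension decides whether any risk bound of the type in \cite{BRH} holds for all control rules. When there are finitely many regimes, it combines with the Littlestone dimension to give three classes of rates.

Several questions remain. We have not treated continuous state spaces, or models with vanishing transition probabilities. The two bounds in case 2 of Theorem \ref{thm:tri} differ by a factor $\sqrt{\log n}$. For models with infinitely many regimes, we characterize when a bound exists but not its rate. Our lower bounds use that the control rule is unknown. Finally, we do not claim that case 3 keeps $\Rk_n^\circ$ away from zero for every model; we prove this only for the models of Corollaries \ref{cor:bv} and \ref{cor:stumps}.

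\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:coh}}\label{prf:coh}

\begin{proof}
Both $\E P$ and $\E Q$ equal the law of $Y$. If $\sigma(P)=\sigma(Q)$, then $P$ and $Q$ are versions of the same conditional law. This proves part 1.

By the tower property, the conditional law of $Y$ given the cell of $P$ is $\bar P$. Since $\bar P$ is a function of that cell, the conditional law of $Y$ given $\bar P$ is also $\bar P$. Convexity of $K$ gives $\bar P\in K$, and convexity of $h^2$ gives $h(P,\bar P)\le\tau$. The same holds for $Q$. The last claim follows from Minkowski's inequality.
\end{proof}

\subsection{Proof of Proposition \ref{prop:dual}}\label{prf:dual}

\begin{proof}
A triple $(P,Q,Y)$ is coherent if and only if
\begin{equation}\label{eq:cohbets}
\E\,\phi(P,Y)=\E\,\phi(Q,Y)=0\qquad\text{for every bet }\phi.
\end{equation}
Necessity is immediate. For sufficiency, use the bets $u(p)(\one\{y=y_0\}-p(y_0))$ with $u$ Lipschitz.

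We may assume that $\Lambda$ is nonempty. For a probability measure $\mu$ on $\Lambda\times\chi$, let
\[
J(\mu;\phi,\psi)=\int\big(h^2(p,q)-\phi(p,y)-\psi(q,y)\big)\,d\mu.
\]
The bets form a vector space. So by \eqref{eq:cohbets}, $\inf_{\phi,\psi}J$ equals the disagreement when $\mu$ is the law of a coherent triple, and equals $-\infty$ otherwise.

The measures $\mu$ form a weakly compact convex set. The function $J$ is affine in each argument and continuous in $\mu$. Under these conditions the infimum and the supremum may be interchanged \cite{Fan}. Therefore
\[
\inf_{\phi,\psi}\ \max_{(p,q)\in\Lambda,\,y\in\chi}\big(h^2(p,q)-\phi(p,y)-\psi(q,y)\big)=\kappa(\Lambda),
\]
which proves the first claim. If $\Lambda$ is finite, the left side is a finite linear program in the values of the bets. Its value is then attained whenever it is finite.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}\label{prf:local}

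\begin{proof}
Let $\Lambda(V,z)$ be the union of the closures $\bar A\times\bar B$ over the pairs $(A,B)$ that are expected at $(V,z)$. Only finitely many sets occur as $\Lambda(V,z)$. We claim that each nonempty $V$ satisfies at least one of the following.
\begin{itemize}
\item[(I)] $\kappa(\Lambda(V,z))\le\eps$ for all $z\in\Zc$.
\item[(II)] There is a state $x_V$ with $\kappa(\Lambda(V,(x_V,a)))=-\infty$ for all $a\in\Ibb$.
\end{itemize}

Suppose both fail. Then there are controls $a_x$ and coherent laws $\nu_x$ carried by $\Lambda(V,(x,a_x))$, for $x\in\chi$, with $\dis(\nu_{x_\star})>\eps$ at some state $x_\star$. If $\eta=0$, these laws have finite support. If $\eta>0$, coarsen them by Lemma \ref{lem:coh}, with $\tau\le\eta/2$ small enough to preserve the strict inequality. In both cases we obtain a move.

Each support point of this move at state $x$ is within $\eta/2$, in both coordinates, of a point of $\bar A\times\bar B$ for some pair $(A,B)$ that is expected at $(V,(x,a_x))$. The cells have diameter at most $\eta/2$, so the corresponding child contains $V((x,a_x),A,B)$. This subset of $V$ has the same $\rho$ as $V$. By monotonicity of each rank it also has the same $\rk_{x_\star}$. Hence $\rk_{x_\star}(V)\ge\rk_{x_\star}(V)+1$, which is impossible for a finite rank. This proves the claim.

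\textbf{Case I.} Put $k_V\equiv2\eps$. At each $z$ use the bets of Proposition \ref{prop:dual} with $t=2\eps$. When $\eps=0$, this is allowed because $\Lambda(V,z)$ is finite.

\textbf{Case II.} Put $k_V(x)=1-\one\{x=x_V\}/\eps_0$. At $z=(x_V,a)$ use the bets of Proposition \ref{prop:dual} with $t=1-1/\eps_0$. At all other $z$ use zero bets.

In both cases, for $z=(x,a)$, $(p,q)\in\Lambda(V,z)$ and $y\in\chi$,
\[
h^2(p,q)\le k_V(x)+\phi(p,y)+\psi(q,y).
\]
Also $\langle p,k_V\rangle\le2\eps$ for every $p\in K$; in Case II this holds because $p(x_V)\ge\eps_0$. Adding the bet $k_V(y)-\langle p,k_V\rangle$ to $\phi$ gives \eqref{eq:local}.

We make one choice of bets for each pair $(\Lambda,t)$, and only finitely many functions $k_V$ occur. So only finitely many bets are used in all. By \eqref{eq:norms} each is Lipschitz with respect to $h$, which gives $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{prf:lower}

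We first show that a set of large rank cannot be split into a few sets of small rank. Fix $x_\star$ and write $\rk=\rk_{x_\star}$.

\begin{lemma}\label{lem:union}
$\rk(V_1\cup\dots\cup V_k)+1\le\sum_{j=1}^k(\rk(V_j)+1)$.
\end{lemma}

\begin{proof}
It suffices to treat two sets of finite ranks $\alpha$ and $\beta$. We use induction on $\alpha+\beta$. The claim is clear if either set is empty. Otherwise consider any move. Some child of $V_1$ has rank at most $\alpha-1$, and the corresponding child of $V_2$ has rank at most $\beta$. Their union is a child of $V_1\cup V_2$, and by induction it has rank at most $\alpha+\beta$. Hence $\rk(V_1\cup V_2)\le\alpha+\beta+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $x_\star$ with $\rk(\Sc^2)=\infty$. If $\eta>0$, partition $K$ into $m$ Borel cells of diameter at most $\eta$. If $\eta=0$, let the cells be the $m$ regimes.

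\textbf{Step I: frozen states.}
Call a state $x$ \emph{frozen} in $V$ if there are a control $a_x^0$ and a law $p_x\in K$ such that
\[
h(f(x,a_x^0),p_x)\le2\eta\quad\text{and}\quad h(g(x,a_x^0),p_x)\le2\eta\qquad\text{for all }(f,g)\in V.
\]
This property passes to subsets of $V$. Consider the subsets of $\chi\setminus\{x_\star\}$ whose states are simultaneously frozen in sets $V$ of arbitrarily large rank. The empty set is one of them. Let $\chi_0$ be a maximal one. By maximality there is an integer $r_0\ge0$ with the following property: if $\chi_0$ is frozen in $V$ and $\rk(V)\ge r_0$, then no state outside $\chi_0\cup\{x_\star\}$ is frozen in $V$.

\textbf{Step II: moves at unused points.}
Suppose that $\chi_0$ is frozen in $V$, that $F\subseteq\Zc$ has at most $T$ points, and that $\rk(V)\ge m^{2T}(r+2)$ with $r\ge r_0$. We claim that there is a move under which all children of $V$ have rank at least $r$, and for which $(x,a_x)\notin F$ for all $x\notin\chi_0$.

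Split $V$ according to the cells of $f(z)$ and $g(z)$ for $z\in F$. By Lemma \ref{lem:union}, some piece $V'$ has rank at least $r+1$. Take a move that witnesses this. The children of $V$ contain those of $V'$, so they have rank at least $r$.

Suppose that $z=(x,a_x)$ lies in $F$. Every child of $V'$ is nonempty, and the cells of $f(z)$ and $g(z)$ are constant on $V'$. Hence, for all $(f,g)\in V'$ and $(p,q)\in\operatorname{supp}\nu_x$,
\[
h(f(z),p)\le2\eta\quad\text{and}\quad h(g(z),q)\le2\eta.
\]
By Lemma \ref{lem:coh}, the two marginals of $\nu_x$ have the same mean $\bar p$. By convexity, $f(z)$ and $g(z)$ are within $2\eta$ of $\bar p$. So $x$ is frozen in $V'$.

Moreover, a pair in the child indexed by $(p,q)$ shows that $h(p,q)\le\eta+2\eta+2\eta+\eta$. Thus $\dis(\nu_x)\le36\eta^2\le\eps$, and so $x\ne x_\star$. Step I now gives $x\in\chi_0$, which proves the claim.

\textbf{Step III: a tree with distinct points.}
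Put $T=d(dm^2)^n$ and $r_{j+1}=m^{2T}(r_j+2)$. We build a tree of depth $n$ in which each node $w$ at depth $i$ carries a set $V_w$ of rank at least $r_{n-i}$. At the root take a set of rank at least $r_n$ in which $\chi_0$ is frozen. Fix the corresponding $a_x^0$ and $p_x$ for $x\in\chi_0$.

Process the internal nodes one at a time. At $w$, apply Step II to $V_w$, with $F$ the set of points assigned to earlier nodes. For each $x\notin\chi_0$, assign to $w$ the point $z_{w,x}=(x,a_x)$ and a coherent triple for $\nu_x$. If $\eta>0$, coarsen this triple with respect to our partition. In either case its first two coordinates take at most $m^2$ values.

Create one child node for each $x\notin\chi_0$ and each such value $(\bar p,\bar q)$. Choose an atom of $\nu_x$ that is coarsened to $(\bar p,\bar q)$, and give the new node the corresponding child of $V_w$. Every pair in this set is within $2\eta$ of $(\bar p,\bar q)$ at $z_{w,x}$, in both coordinates.

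Each node has at most $dm^2$ children, so $|F|\le T$ throughout. All the points $z_{w,x}$ are distinct. The triple at $(w,x_\star)$ has disagreement at least $(\sqrt\eps-2\eta)^2\ge4\eps/9$.

\textbf{Step IV: one trajectory with two explanations.}
Start at the root with $X_0=x_\star$. Suppose that at time $i<n$ we are at node $w$ with $X_i=x$.
\begin{itemize}
\item If $x\in\chi_0$, play $a_x^0$, put $P_i=Q_i=p_x$, draw $X_{i+1}$ from $p_x$, and stay at $w$.
\item If $x\notin\chi_0$, put $Z_i=z_{w,x}$, draw $(P_i,Q_i,X_{i+1})$ from the triple at $(w,x)$, and go to the child indexed by $(x,P_i,Q_i)$.
\end{itemize}
For $i\ge1$ we have $\Prob(X_i=x_\star)=\E P_{i-1}(x_\star)\ge\eps_0$. Hence
\begin{equation}\label{eq:gap}
\E\,\frac1n\sum_{i=0}^{n-1}h^2(P_i,Q_i)\ge\frac{4\eps_0\eps}{9}.
\end{equation}
The set at the last node is nonempty. Any pair $(f,g)$ in it satisfies $h(f(Z_i),P_i)\le2\eta$ and $h(g(Z_i),Q_i)\le2\eta$ for all $i<n$.

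We now realize this process as a mixture of CMCs. Before time $0$, draw the values $s(z_{w,x})$ independently, each from the first marginal of its triple. This defines a function because the points are distinct. Put $s(x,a_x^0)=p_x$ for $x\in\chi_0$, and define $s$ arbitrarily elsewhere.

Given $s$, run the CMC whose controller follows the tree as above. After seeing $X_{i+1}$, it draws $Q_i$ from the conditional law of $Q$ given $(P,Y)=(s(Z_i),X_{i+1})$. Each point of the tree is visited at most once, so its value is a fresh draw when it is reached. By coherence, we obtain exactly the process above, with $P_i=s(Z_i)$. Every CMC in this finite mixture has $\Hc^2(s,\Sc)\le4\eta^2$ almost surely.

Exchanging the roles of $P$ and $Q$ gives a second mixture with the same properties, in which $Q_i=s(Z_i)$. For any estimator,
\[
h^2(P_i,Q_i)\le2h^2(P_i,\hat s(Z_i))+2h^2(Q_i,\hat s(Z_i)).
\]
By \eqref{eq:gap}, its average risk under one of the two mixtures is at least $\eps_0\eps/9$.
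\end{proof}

\subsection{Proof of Theorem \ref{thm:tri}}\label{prf:tri}

We use two known facts about a family of sets with Littlestone dimension $\ell$.

\textbf{Fact 1} \cite{BPS}. If $\ell<\infty$, there are at most $(n+1)^\ell$ rules with the following property. Each rule reads $n$ points in order and outputs one bit after each point. For every sequence of points and every set in the family, some rule outputs exactly the membership bits of that set.

\textbf{Fact 2} (Shelah; see \cite{Hodges,ALMM}). If $\ell=\infty$, then for every $N$ there are points $a^1,\dots,a^N$ and sets $A_1,\dots,A_N$ in the family with $a^l\in A_j$ if and only if $l\le j$.

\begin{proof}
The three cases are exhaustive. The bounds in cases 1 and 3 are incompatible, so the cases are also exclusive once these bounds are proved.

\textbf{Case 1.} Apply Fact 1 to each state and each regime, and combine the rules. We obtain $N\le n^C$ sequences of regimes, each adapted to $(\Fc_i)$, such that on every trajectory every sequence $(f(Z_i))_{i<n}$ with $f\in\Sc$ is among them.

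Let $\mathbf e_y$ be the unit vector at $y$, and let $\hat s$ minimize $\sum_i\|\mathbf e_{X_{i+1}}-f(Z_i)\|^2$ over $\Sc$. Define vectors in $\mathbb R^{nd}$ by $\xi=(\mathbf e_{X_{i+1}}-s(Z_i))_i$ and $v^f=(f(Z_i)-s(Z_i))_i$. Put
\[
W=\max_{f\in\Sc}\big(|\langle\xi,v^f\rangle|-\|v^f\|^2/4\big).
\]
From $\|\xi-v^{\hat s}\|^2\le\|\xi-v^f\|^2$ we get $\|v^{\hat s}\|^2\le3\|v^f\|^2+8W$ for every $f\in\Sc$.

The coordinates of a vector $v_i\in\mathbb R^d$ lie in an interval of length $\sqrt2\|v_i\|$. So for each adapted sequence $v$, Hoeffding's lemma gives $\E\exp(\pm\langle\xi,v\rangle-\|v\|^2/4)\le1$. Therefore $\E W\le\log(2N)$. By \eqref{eq:norms},
\[
\E\,\Hc^2(s,\hat s)\le C\big(\E\,\Hc^2(s,\Sc)+\log n/n\big).
\]

\textbf{Case 2.} The upper bound is Theorem \ref{thm:upper} with $\eps=\eta=0$.

For the lower bound, apply Fact 2 to a state $x_\star$ and a regime $p$ whose family has infinite dimension. Let $f_j$ be the transition functions obtained. Colour each pair $j<l$ by the regime $f_j(x_\star,a^l)\ne p$ and apply Ramsey's theorem. Then fix a control $a^0$ and apply the pigeonhole principle to the values $f_j(x,a^0)$, $x\ne x_\star$. For $N=2^n$ this gives a regime $q\ne p$, controls $a^1,\dots,a^N$, and $f_1,\dots,f_N\in\Sc$ such that
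\[
f_j(x_\star,a^l)=p\ \text{ if }l\le j,\qquad f_j(x_\star,a^l)=q\ \text{ if }l>j,
\]
and such that $f_j(x,a^0)$ does not depend on $j$ for $x\ne x_\star$. Bisection identifies $j$ by $n$ queries of the values $f_j(x_\star,a^l)$. The answers give a bijection between indices $j$ and words in $\{p,q\}^n$.

Put $p_t=(1-t)p+tq$ and
\[
\delta'=\tfrac12\sqrt{\eps_0b},\qquad\delta=\delta'+\frac{\eps_0^{5/2}}{8\sqrt n}.
\]
Then $\delta'\le1/2$, $\delta<1$ and $n\delta\ge1$.

In the first experiment, draw a word with independent letters, each equal to $q$ with probability $\delta$. Let $s$ be the corresponding $f_j$, and start at $x_\star$. At successive visits to $x_\star$, the controller plays the successive bisection queries for $j$. At other states it plays $a^0$. Let $\Prob_1$ be the joint law of the sample and the letters used.

The same law can be generated forward in time. At each visit to $x_\star$, draw the next state from $p_\delta$, and then draw the letter from its posterior law given that state. Define $\Prob_2$ by the same procedure, with the same rule for drawing letters, but with the next state drawn from $p_{\delta'}$.

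Under $\Prob_2$ the sample is a CMC. Its transition function $s'$ equals $p_{\delta'}$ at the points $(x_\star,a^l)$, $1\le l\le N$, and equals $f_N$ elsewhere. By \eqref{eq:norms}, $\Hc^2(s',f_N)\le\delta'^2/\eps_0\le b$. If $b=0$, then $s'=f_N\in\Sc$.

The chain rule and the chi-squared bound on relative entropy give $\mathrm{KL}(\Prob_1\|\Prob_2)\le2n(\delta-\delta')^2/\eps_0$. By Pinsker's inequality, the total variation distance is at most $\eps_0^2/8$.

Let $U$ be the number of letters $q$ that are used. Then $\E_1U\ge\eps_0n\delta$. Also $U$ is at most a binomial variable with parameters $n$ and $\delta$, so $\E_1U^2\le2(n\delta)^2$. By the Cauchy--Schwarz inequality,
\[
\int U\,d(\Prob_1\wedge\Prob_2)\ge\E_1U-\sqrt{\E_1U^2\cdot\eps_0^2/8}\ge\eps_0n\delta/2.
\]
The losses of an estimator in the two experiments are functions of the sample and the letters used. Their sum is at least $Uh^2(q,p_{\delta'})/(2n)\ge U\|p-q\|^2/(64n)$. Hence the two risks sum to at least $\eps_0\delta\|p-q\|^2/128$. There are finitely many regimes, so this is at least $c\sqrt{b+1/n}$. For $b=0$ both experiments have transition functions in $\Sc$, which gives the bound on $\Rk_n^\circ$.

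\textbf{Case 3.} There are finitely many sets of pairs of regimes. For each one that carries a coherent law with positive disagreement, fix such a law. Let $\eps>0$ be smaller than all their disagreements. In any move whose children are nonempty, replace $\nu_{x_\star}$ by the law fixed for its support. This creates no new children. Therefore $\Dim_{\eps,0}(\Sc)=\infty$, and Theorem \ref{thm:lower} applies with $\eta=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fork}}\label{prf:fork}

\begin{proof}
The point masses at $00$ and at $11$ are coherent. If a law is carried by $\{01,10\}$, then $P$ and $Q$ generate the same $\sigma$-field but differ. By Lemma \ref{lem:coh} such a law is not coherent. This proves the first claim.

For a coherent law, $\E P=\E Q$ gives $\nu(01)=\nu(10)$. So positive disagreement requires a fork.

Conversely, put $t=\eps_0/2$. Give mass $t$ to each of $01$ and $10$, and mass $1-2t$ to $00$. Given $01$ or $10$, draw $Y$ from $p_1$. Given $00$, draw $Y$ from $((1-t)p_0-tp_1)/(1-2t)$. This is a probability vector because $p_0\in K$. Given $P=p_0$, the law of $Y$ is $\big(tp_1+(1-t)p_0-tp_1\big)/(1-t)=p_0$. Given $P=p_1$, it is $p_1$. The same holds for $Q$. The other fork is symmetric.
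\end{proof}

\subsection{Proofs of Corollaries \ref{cor:bv}, \ref{cor:stumps} and \ref{cor:pairs}}\label{prf:app}

We first fix notation for bisection. To a word $u$ in the letters $p,q$, associate a dyadic subinterval of $[0,1]$: each letter $p$ selects the upper half, and each letter $q$ selects the lower half. Let $\operatorname{mid}(u)$ be its midpoint. Consider the threshold function that equals $p$ for $a\le\operatorname{mid}(u_0\dots u_{n-1})$ and $q$ otherwise. For each $i<n$, it takes the value $u_i$ at the point $\operatorname{mid}(u_0\dots u_{i-1})$.

\begin{proof}[Proof of Corollary \ref{cor:bv}]
\textbf{Three collinear points.} Some $r\in G$ is then a strict convex combination of distinct $p,q\in G$. Let $P_0,\dots,P_{n-1}$ be independent, with values in $\{p,q\}$ and mean $r$. Given these, draw the states $X_{i+1}\sim P_i$ independently, and put $a_i=\operatorname{mid}(P_0\dots P_{i-1})$.

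Conditionally on all the $P_i$, this is a CMC whose transition function is a threshold. Unconditionally, it is a CMC with $s\equiv r$, for the filtration generated by $X_0,\dots,X_i$ and $P_0,\dots,P_{i-1}$. All these transition functions lie in the model, because $M\ge1$. The triangle inequality, used as in the proof of Theorem \ref{thm:lower}, gives $\Rk_n^\circ\ge\E h^2(P_0,r)/4>0$. In particular there is no assumption-free risk bound.

\textbf{No three collinear points.} We first note that a coherent law on at most two points of $G^2$ has zero disagreement. Indeed, if $P$ and $Q$ are both constant or both nonconstant, they generate the same $\sigma$-field. If exactly one is constant, $\E P=\E Q$ produces three collinear points.

Give $K^2$ the metric $D((p,q),(p',q'))=(h^2(p,p')+h^2(q,q'))^{1/2}$. Fix $\eps>0$. We claim that there is a $\tau>0$ with the following property.
\begin{quote}
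$(\ast)$ If $\nu$ is coherent, $\dis(\nu)>\eps$, and $\operatorname{supp}\nu$ lies within $\tau$ of $G^2$, then for any $u,w\in K^2$ some point of $\operatorname{supp}\nu$ is at distance at least $\tau$ from both $u$ and $w$.
\end{quote}
Otherwise take counterexamples with $\tau\to0$. Pass to a subsequence along which $u$, $w$ and the laws of the triples converge. By \eqref{eq:cohbets} the limit is coherent. It is carried by at most two points of $G^2$ and has disagreement at least $\eps$, which is a contradiction.

The metric $D$ is the Euclidean distance between the unit vectors $(\sqrt p,\sqrt q)/\sqrt2$. Three distinct points of a sphere are never collinear. So by compactness there is a $\beta\in(0,\tau]$ such that
\[
D(u,v)+D(v,w)\ge D(u,w)+\beta\qquad\text{whenever }D(u,v)\ge\tau\text{ and }D(v,w)\ge\tau.
\]
Put $\eta=\beta/8$ and suppose that $\rk_{x_\star}(\Sc^2)\ge j$. Follow $j$ witnessing moves, always taking a child at the state $x_\star$. All their support points lie within $2\eta\le\tau$ of $G^2$, because the children are nonempty.

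Keep the controls used so far in increasing order, breaking ties arbitrarily. Label each by the support point chosen there. By $(\ast)$, each new label can be chosen at distance at least $\tau$ from the labels of its neighbours. Each move after the first then lengthens the polygon through the labels by at least $\beta$.

The last set contains a pair $(f,g)$. Its values at these controls are within $2\eta$ of the labels. The polygon through these values therefore has length at least $(j-1)(\beta-4\eta)=(j-1)\beta/2$. This length is at most $2M$. Hence $\Dim_{\eps,\eta}\le1+4M/\beta$, and Theorem \ref{thm:char} applies.

If $2\le|G|<\infty$, run the same argument with $\eps=\eta=0$, taking $\tau$ to be the least distance between distinct points of $G^2$. The law at $x_\star$ in each move has at least three support points, so a new label can again be chosen. Thus $\Dim_{0,0}<\infty$. The model contains all thresholds between two regimes, so by bisection it is not a Littlestone model.
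\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stumps}]
The last paragraph of the previous proof applies to $\Sc^{(j)}$, with $G=\{p,q\}$ and the controls ordered by their $j$-th coordinate. So $\Sc^{(j)}$ is in case 2.

For the union, let $P$ be uniform on $\{p,q\}$ and draw $Y$ from $P$. Let $Q$ be a conditionally independent copy of $P$ given $Y$. The pairs $(P,Y)$ and $(Q,Y)$ have the same law, so the triple is coherent. Since $p$ and $q$ have full support, $\E h^2(P,Q)>0$.

Take independent copies $(P_i,Q_i,X_{i+1})$ of this triple, and put
\[
a_i=\big(\operatorname{mid}(P_0\dots P_{i-1}),\ \operatorname{mid}(Q_0\dots Q_{i-1})\big).
\]
Conditionally on all the $P_i$, this is a CMC with $s\in\Sc^{(1)}$ and $s(Z_i)=P_i$. Conditionally on all the $Q_i$, it is a CMC with $s\in\Sc^{(2)}$ and $s(Z_i)=Q_i$. Hence $\Rk_n^\circ(\Sc^{(1)}\cup\Sc^{(2)})\ge\E h^2(P,Q)/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pairs}]
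The dimension is monotone in the model, so Theorem \ref{thm:char} gives necessity. For sufficiency, fix $\eps>0$ and choose $\eta>0$ so small that every $\Dim_{\eps,\eta}(\Sc_i\cup\Sc_j)$ is finite. Each set $\Sc_i\times\Sc_j$ then has finite rank. By Lemma \ref{lem:union}, so does their union, which is $(\Sc_1\cup\dots\cup\Sc_k)^2$. Theorem \ref{thm:char} completes the proof.
\end{proof}

\end{document}
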